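\documentclass{article}

\usepackage[english]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\scX}{\mathscr{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sOO}{\widetilde{\mathcal{O}}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
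\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\vol}{vol}

\title{Sharp bounds on the infimum of polynomials over an arbitrary semi-algebraic set using discriminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f^*$ be the infimum of a polynomial over a closed semi-algebraic subset of $\R^n$, where all polynomials have degree at most $d$ and integer coefficients of bitsize at most $\tau$. We prove that if $f^*$ is finite and not attained, then it is an algebraic number of degree at most
$\beta=\max_k\binom{n-1}{k}d^k(d-1)^{n-1-k}\le(2d-1)^{n-1}$
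and of logarithmic Mahler measure at most $\eta=n\beta\,\big(\tau+6\lg\binom{n+d}{n}\big)$. In particular, $f^*=0$ or $2^{-\eta}\le|f^*|\le2^{\eta}$. This lowers the exponent in a theorem of El~Hilany and Tsigaridas (arXiv:2407.17093) from $n^2$ to $n-1$ and removes its non-degeneracy assumptions. For all $n,d\ge2$, the degree bound and the coefficient of $\tau$ in the bound on the Mahler measure are optimal up to the factor $(1-1/d)^2$, even for non-degenerate input.

The method also covers sets that are not closed, polynomials of different degrees, and rational objective functions. For the latter we determine the largest degree of an unattained infimum exactly.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\scX\subset\R^n$ be a semi-algebraic set described by polynomials $g_1,\dots,g_s\in\Z[x_1,\dots,x_n]$, let $F$ be another integer polynomial, and assume that $f^*:=\inf_{\x\in\scX}F(\x)$ is finite. Then $f^*$ is a real algebraic number. Its minimal polynomial governs the cost of representing it exactly, and the precision that a numerical method needs in order to decide its sign.

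\begin{problem}\label{prb:main}
Suppose that $F,g_1,\dots,g_s$ have degree at most $d$ and bitsize at most $\tau$. Determine, in terms of $n$, $d$ and $\tau$, how large the degree and the coefficients of the minimal polynomial of $f^*$ can be, and bound $|f^*|$ from both sides when $f^*\ne0$.
\end{problem}

The answers involve the number
\begin{equation}\label{eq:beta}
\beta(m,d):=\max_{0\le k\le m}\binom{m}{k}d^k(d-1)^{m-k}\ \le\ (2d-1)^m .
\end{equation}
Nie and Ranestad~\cite{NR09} showed that the $k$-th term counts the complex critical points of a generic problem with $m$ variables and $k$ active constraints. Jeronimo, Perrucci and Tsigaridas~\cite{JPT13} treated degenerate problems. If $\scX$ is a connected component of a basic closed set, $d$ is even, and the set of minimizers is non-empty and compact, then they prove that $f^*$ has degree at most $\beta(n,d)$, and that either $f^*=0$ or
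\begin{equation}\label{eq:JPT}
|f^*|\ge\big(2^{4-\frac n2}\tilde Hd^n\big)^{-n2^nd^n},\qquad\tilde H=\max\{2^\tau,2n+2s\}.
\end{equation}

These results require a minimizer. El~Hilany and Tsigaridas~\cite{ET24} considered infima that are not attained. They assume that $\scX$ is \emph{complete}: it is basic closed and connected, and every subfamily of its defining polynomials has a Jacobian matrix of full rank at each of its complex zeros. If $r$ of the constraints are equations, then their main theorem~\cite[Theorem~1]{ET24} bounds the degree of $f^*$ by $\OO((nrd)^{n^2})$, and places a non-zero $|f^*|$ between $2^{-\eta}$ and $2^{\eta}$, with
\begin{equation}\label{eq:ET}
\eta=\sOO\big(r(d+n+\tau)(nrd)^{n^2}\big).
\end{equation}
One can also apply quantifier elimination~\cite[Chapter~14]{BPR06} to the set $F(\scX)$. This needs no assumptions, and gives degree $d^{\OO(n)}$ and $\eta=\tau d^{\OO(n)}$, with unspecified constants in the exponents. To our knowledge, this was the best asymptotic estimate for general input.

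More is known in smooth situations, where an unattained infimum is an asymptotic critical value. Jelonek and Kurdyka~\cite{JK03} and Jelonek and Tib\u{a}r~\cite{JT17} gave bounds of order $d^{n-1}$ for the number of such values of a polynomial on $\C^n$; see~\cite{JK05} for smooth varieties. Accordingly, \cite{ET24} has bounds with exponent $n-1$ for $\scX=\R^n$ and for Newton non-degenerate functions on varieties. Under regularity assumptions, the infimum is also known to be a limit along a polar curve~\cite{GS14} or a tangency curve~\cite{Pham19}.

We show that the exponent $n-1$ is correct for every closed semi-algebraic set, however singular, and we find the factor in front of $d^{n-1}$. In short, an unattained infimum in $n$ variables obeys the bounds for a generic minimum in $n-1$ variables, and it can almost reach them.

\subsection{Presentation of the main results}

A \emph{cell} of $g_1,\dots,g_s$ is a connected component of a subset of $\R^n$ obtained by prescribing the sign ($+$, $-$ or $0$) of every $g_i$. There are finitely many cells, and they are semi-algebraic. We say that $\scX$ is \emph{described by} $g_1,\dots,g_s$ if it is a union of cells. This includes every set given by a Boolean combination of equations and inequalities in the $g_i$, and every connected component of such a set.

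We measure an algebraic number $\alpha$ by its degree $\deg\alpha$ and by the logarithmic Mahler measure $\mm(\alpha)$ of its minimal polynomial over $\Z$; see~\S\ref{sec:notation}. The bitsize of that polynomial differs from $\mm(\alpha)$ by at most $\deg\alpha$, and
\begin{equation}\label{eq:liouville}
2^{-\mm(\alpha)}\le|\alpha|\le2^{\mm(\alpha)}\qquad\text{if }\alpha\ne0.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n,d\ge2$, let $F,g_1,\dots,g_s\in\Z[x_1,\dots,x_n]$ have degree at most $d$ and bitsize at most $\tau$, and let $\scX$ be a closed set described by $g_1,\dots,g_s$. Assume that $f^*=\inf_\scX F$ is finite and not attained. Then
\[
\deg f^*\le\beta(n-1,d)\qquad\text{and}\qquad
\mm(f^*)\le\eta:=n\,\beta(n-1,d)\left(\tau+6\lg\tbinom{n+d}{n}\right).
\]
In particular, $f^*=0$ or $2^{-\eta}\le|f^*|\le2^\eta$.

If we only assume that $\scX$ is described by $g_1,\dots,g_s$ and that $f^*$ is finite, then the same holds with $\beta(n,d)$ and $(n+1)\beta(n,d)$ in place of $\beta(n-1,d)$ and $n\beta(n-1,d)$.
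\end{theorem}

The bounds do not depend on the number of constraints. In the unattained case, the exponent of $d$ drops from $n^2$ in~\eqref{eq:ET} to $n-1$, which is even below the exponent $n$ of the compact case~\eqref{eq:JPT}. The next theorem shows that little room is left, also under the assumptions of~\cite{ET24}. Here and below, $c$ denotes a constant that is independent of $\tau$.

\begin{theorem}[\S\ref{sec:examples}]\label{thm:sharp}
For all $n,d\ge2$, the following problems in $n$ variables, of degree at most $d$ and bitsize at most $\tau$, exist for arbitrarily large $\tau$.
\begin{enumerate}[(i)]
\item A problem with $\scX$ complete and $f^*$ not attained, such that
\[
\deg f^*\ge\left(1-\tfrac1d\right)^2\beta(n-1,d)\qquad\text{and}\qquad
\mm(f^*)\ge\left(1-\tfrac1d\right)^2n\,\beta(n-1,d)\,\tau-c .
\]
\item Two problems with $\scX$ complete and $f^*$ not attained, such that $f^*=2^{-d^{n-1}\tau}$ and $f^*=2^{d^{n-1}\tau}$, respectively.
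\item A problem with $\scX$ compact, such that $\deg f^*=\beta(n,d)$ and $\mm(f^*)\ge(n+1)\beta(n,d)\,\tau-c$.
\end{enumerate}
\end{theorem}

Thus the worst-case degree of an unattained infimum, and the worst-case growth of its bitsize with $\tau$, are determined within the factor $(1-1/d)^2\ge1/4$, uniformly in $n$. For $|f^*|$ itself we prove less: as $\tau\to\infty$, part~(ii) matches $\eta$ up to a factor of at most $n2^{n-1}$. So $\eta$ has the right order in $d$ and $\tau$, but we do not claim that its dependence on $n$ is optimal as a bound on $|\lg|f^*||$.

\subsubsection*{Polynomials of different degrees}

Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$, that is, the sum of all monomials of degree $j$ in its arguments. For positive integers $\bd=(d_0,\dots,d_k)$, put $e_i=d_i-1$ and $\be=(e_0,\dots,e_k)$. For $p\ge k$, define
\begin{equation}\label{eq:DE}
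D_p(\bd):=d_1\cdots d_k\,h_{p-k}(\be),\qquad
\delta_{p,i}(\bd):=\frac{d_0\cdots d_k}{d_i}\,h_{p-k}(\be,e_i),\qquad
E_p(\bd):=\sum_{i=0}^k\delta_{p,i}(\bd).
\end{equation}
These numbers are non-decreasing in $p$ as soon as some $d_i\ge2$. If all $d_i$ equal $d$, then
\begin{equation}\label{eq:uniform}
D_p=\binom pkd^k(d-1)^{p-k},\qquad\delta_{p,i}=\binom{p+1}{k+1}d^k(d-1)^{p-k},\qquad E_p=(p+1)D_p .
\end{equation}
Given $d_0,\dots,d_s$ and $I\subset[s]$, we write $\bd_I:=(d_0,(d_i)_{i\in I})$.

\begin{theorem}[Theorem~\ref{thm:detailed}]\label{thm:mixed}
In the first part of Theorem~\ref{thm:main}, assume that $\deg F\le d_0$ and $\deg g_i\le d_i$, where $1\le d_i\le d$ for $0\le i\le s$. Let $r\ge0$ be such that $g_1,\dots,g_r$ vanish on $\scX$ and have linearly independent gradients at each point of $\scX$. Then there are $I$ and $p$, with $[r]\subset I\subset[s]$ and $\#I\le p\le n-1$, such that
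\[
\deg f^*\le D_p(\bd_I)\qquad\text{and}\qquad\mm(f^*)\le E_p(\bd_I)\left(\tau+6\lg\tbinom{n+d}{n}\right).
\]
\end{theorem}

The choice $r=0$ is always allowed. For $\scX=\R^n$ the degree is at most $(d-1)^{n-1}$. On a fixed smooth complete intersection it is $\OO(d_0^{\dim\scX-1})$. For a quadratic objective and $s$ quadratic constraints it is at most $(2n)^s$; bounds of the shape $n^{\OO(s)}$ for quadratic maps appear in~\cite{GP05}.

\subsubsection*{Rational objective functions}

The bound $\eta$ remains valid if the objective is a quotient of two polynomials. In this larger class, the factor $(1-1/d)^2$ disappears.

\begin{theorem}[\S\ref{sec:bounding} and \S\ref{sec:examples}]\label{thm:rational}
Let $\scX$, $F$ and $\eta$ be as in Theorem~\ref{thm:main}, with $\scX$ closed but with no assumption on $\inf_\scX F$. Let $q\in\Z[x_1,\dots,x_n]$, of degree at most $d$ and bitsize at most $\tau$, be positive on $\scX$. If $f^*=\inf_\scX F/q$ is finite and not attained, then
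\[
\deg f^*\le\beta(n,d)/d\qquad\text{and}\qquad\mm(f^*)\le\eta .
\]
For all $n,d\ge2$, the first bound is reached, and there are such problems with arbitrarily large $\tau$ and $\mm(f^*)\ge\eta-c$.
\end{theorem}

\subsection{Organization of the paper and proof strategies}

In~\S\ref{sec:disc} we study the discriminant of a tuple of polynomials. Its degrees are due to Benoist~\cite{Ben12} and Nie~\cite{Nie12}; Nie used it to describe the boundary of cones of non-negative polynomials. We bound its size by comparing it with the resultant of the Lagrange system. For the latter we use an estimate of Sombra~\cite{Som04}, as was done in~\cite{JPT13} for equal degrees.

In~\S\ref{sec:upper} we prove the upper bounds. If $f^*$ is not attained, then some coordinate, say $x_n$, is unbounded along a minimizing sequence. We regard it as a parameter $t$, which leaves $n-1$ variables; this is the idea behind the polar curves of~\cite{JT17,GS14}. Unlike these works, we never study the critical points of the input. We cut each slice $x_n=t$ with a cube of size $\rho$, relax the constraints by $\eps$, and perturb them generically by $\eps^2$. Such deformations are standard~\cite{BPR06,JPT13}. The minimum of the resulting compact problem is a root of a discriminant. We then let $\eps\to0$, $\rho\to\infty$ and $|t|\to\infty$, in this order. Each limit replaces the discriminant by one of its extreme coefficients, as in Canny's generalized characteristic polynomial~\cite{Can90}. Since the parameters stay symbolic, we never need to know how large $\rho$ and $t$ must be, and the limits cost nothing in degree or size.

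In~\S\ref{sec:lower} we construct the extremal problems with Hilbert's irreducibility theorem. The Appendix contains standard facts on Mahler measures and a computation of mixed volumes.

\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $\lg=\log_2$. Vectors and tuples are in bold, and $\|\x\|$ is the Euclidean norm.

\paragraph*{Polynomials and algebraic numbers}
An integer polynomial has \emph{size} $(d,\tau)$, where $\tau\ge0$, if its degree is at most $d$ and its bitsize is at most $\tau$, meaning that its coefficients are at most $2^\tau$ in absolute value. The sum of the absolute values of the coefficients of $P$ is $\|P\|_1$. The \emph{unit torus} is the set of complex points whose coordinates all have modulus one. The \emph{Mahler measure} $M(P)$ is the exponential of the mean of $\ln|P|$ over the unit torus. If $P\in\Z[z]$ is the primitive minimal polynomial of $\alpha$, then $\mm(\alpha):=\lg M(P)$.

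\paragraph*{Tuples}
For $p\ge0$ and positive integers $\bd=(d_0,\dots,d_k)$, let $\cV_{p,\bd}$ be the vector space of tuples $\bP=(P_0,\dots,P_k)$ of complex polynomials in $x_1,\dots,x_p$ with $\deg P_i\le d_i$. We write $P_i^h(x_0,\dots,x_p)$ for the homogenization of $P_i$ to degree $d_i$.

\section{Discriminants and bounds on their size}\label{sec:disc}

\subsection{The discriminant and its degrees}

\begin{definition}
A tuple $\bP\in\cV_{p,\bd}$ is \emph{singular} if $P_0^h,\dots,P_k^h$ have a common zero in $\C^{p+1}\setminus\{\bm0\}$ at which their gradients are linearly dependent. The pair $(p,\bd)$ is \emph{admissible} if $k=p$, or if $k<p$ and some $d_i\ge2$.
\end{definition}

The singular tuples form an algebraic set $\Sigma\subset\cV_{p,\bd}$ defined over $\Q$. By Euler's identity, $\bP$ is singular whenever the $P_i$ have a common zero in $\C^p$ at which their gradients are dependent.

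If $(p,\bd)$ is not admissible, then $\Sigma$ has codimension at least two. Indeed, for $k>p$, the tuples with a common projective zero have codimension at least $k+1-p$. For $k<p$ and all $d_i=1$, the set $\Sigma$ consists of the $(k+1)\times(p+1)$ matrices of rank at most $k$, and has codimension $p+1-k$. For admissible pairs we have the following result, in which the case $p=0$ is trivial.

\begin{theorem}[{\cite[\S1.1, Th\'eor\`eme~1.3, and the proof of Proposition~3.1]{Ben12}; see also~\cite[\S3]{Nie12}}]\label{thm:benoist}
Let $(p,\bd)$ be admissible. Then $\Sigma$ is the zero set of a primitive integer polynomial $\Delta=\Delta_{p,\bd}$, the \emph{discriminant}, which is irreducible over $\C$. Moreover:
\begin{enumerate}[(i)]
\item $\Delta$ is homogeneous of degree $\delta_{p,i}(\bd)$ in the coefficients of $P_i$, so its total degree is $E_p(\bd)$.
\item Composing all $P_i^h$ with a matrix $T\in GL_{p+1}(\C)$ multiplies $\Delta$ by $(\det T)^{d_0D_p(\bd)}$.
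\item For all $\bP$ in a Zariski dense subset of $\Sigma$, there is a common zero $\x\in(\C^*)^p$ of the $P_i$ with a relation $\sum_i\lambda_i\nabla P_i(\x)=0$ in which all $\lambda_i\ne0$.
\end{enumerate}
\end{theorem}

Benoist writes the degrees as divided differences of powers of one variable; these equal the values of $h_{p-k}$ in~\eqref{eq:DE}. Taking a scalar matrix in~(ii) gives
\begin{equation}\label{eq:weights}
\sum_{i=0}^kd_i\,\delta_{p,i}(\bd)=(p+1)\,d_0\,D_p(\bd).
\end{equation}
The next lemma is a form of the count in~\cite{NR09}. We include a short proof.

\begin{lemma}\label{lem:constant}
The degree of $\Delta_{p,\bd}$ in the constant coefficient of $P_0$ is exactly $D_p(\bd)$.
\end{lemma}

\begin{proof}
Let the weight of a coefficient of $P_i^h$ be the exponent of $x_0$ in the corresponding monomial. By Theorem~\ref{thm:benoist}(ii), applied to a scaling of $x_0$, every monomial of $\Delta$ has weight $d_0D_p(\bd)$. The constant coefficient $a$ of $P_0$ has weight $d_0$. So its exponent is at most $D_p(\bd)$.

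Let $H_0,\dots,H_k$ be generic forms of degrees $d_0,\dots,d_k$ in $\x=(x_1,\dots,x_p)$. Suppose that $H_0+x_0^{d_0},H_1,\dots,H_k$ have a common zero $(x_0,\x)\ne\bm0$, at which their gradients satisfy a non-trivial relation with coefficients $\lambda_0,\dots,\lambda_k$. Then $\x\ne\bm0$. If $x_0=0$, then $\x$ is a zero of $H_0,\dots,H_k$ with dependent gradients. If $x_0\ne0$, then the derivative in $x_0$ gives $\lambda_0=0$, so $\x$ is a zero of $H_1,\dots,H_k$ with dependent gradients. Bertini's theorem excludes both cases. Hence $\Delta(H_0+1,H_1,\dots,H_k)\ne0$, and some monomial of $\Delta$ involves only $a$ and coefficients of weight zero. In this monomial, $a$ has exponent $D_p(\bd)$.
\end{proof}

\subsection{Bounding the discriminant using a sparse resultant}

We recall the sparse resultant~\cite{Stu94}. Let $A_0,\dots,A_\ell\subset\Z^\ell$ be finite sets whose sum affinely generates $\Z^\ell$. Assume that the family is \emph{essential}, that is, the sum of any $j\le\ell$ of its members has dimension at least $j$. Consider the systems $(\phi_0,\dots,\phi_\ell)$ with these supports that have a solution in $(\C^*)^\ell$. Their Zariski closure is the zero set of an irreducible integer polynomial $\Res$. Let $\MV_i$ be the mixed volume of the convex hulls of the $A_j$ with $j\ne i$, normalized by $\MV(\Gamma,\dots,\Gamma)=\ell!\vol(\Gamma)$. Sombra~\cite[Lemma~1.3]{Som04} proved that, for all complex coefficients,
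\begin{equation}\label{eq:sombra}
|\Res(\phi_0,\dots,\phi_\ell)|\le\prod_{i=0}^\ell\|\phi_i\|_1^{\MV_i}.
\end{equation}

\begin{proposition}\label{prp:size}
Let $(p,\bd)$ be admissible, $d\ge\max_id_i$, and $N\ge\binom{p+d}{p}$. Then every $\bP\in\cV_{p,\bd}$ satisfies
\[
|\Delta_{p,\bd}(\bP)|\le\Big(d^2N^2\max_i\|P_i\|_1\Big)^{E_p(\bd)} .
\]
\end{proposition}

\begin{proof}
If $p=0$, then $\Delta=\pm P_0$. If $k=p\ge1$, then $\Delta$ is the classical resultant, and~\eqref{eq:sombra} applies directly. So assume that $k<p$ and that some $e_i\ge1$.

We introduce variables $\lambda_1,\dots,\lambda_k$, set $\lambda_0=1$, and put
\[
L_j:=\sum_{i=0}^k\lambda_i\frac{\partial P_i}{\partial x_j},\qquad j\in[p].
\]
In $\Z^{p+k}$, let $A_i$ be the set of exponents of the monomials $\x^{\bm a}$ with $|\bm a|\le d_i$. Let $B$ be the set of exponents of the monomials $\lambda_i\x^{\bm a}$ with $0\le i\le k$ and $|\bm a|\le e_i$. Each $A_i$ has dimension $p\ge k+1$. The set $B$ affinely generates $\Z^{p+k}$, because some $e_i\ge1$. Hence $A_0,\dots,A_k$ and $p$ copies of $B$ form an essential family. Its resultant gives an integer polynomial on $\cV_{p,\bd}$,
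\[
\cR(\bP):=\Res(P_0,\dots,P_k,L_1,\dots,L_p).
\]

We first show that $\cR\ne0$. A system with the supports above consists of polynomials $P_i(\x)$ and $\sum_i\lambda_iP_{ij}(\x)$, where $\deg P_{ij}\le e_i$. Homogenize $P_{ij}$ to degree $e_i$. If the system has a solution, then there is a point of $\mathbb P^p$ at which all $P_i^h$ vanish and the $(k+1)\times p$ matrix $(P_{ij}^h)$ has rank at most $k$. The existence of such a point is a closed condition, so it holds whenever $\Res$ vanishes. Now let $\cR(\bP)=0$, and take such a point. If $x_0\ne0$ there, then $\bP$ is singular. If $x_0=0$, then the forms $P_i^h(0,\x)$ have a non-trivial common zero with dependent gradients. Neither happens for generic $\bP$, so $\cR\ne0$.

By Theorem~\ref{thm:benoist}(iii), $\cR$ vanishes on $\Sigma$. As $\Delta$ is irreducible and primitive, it divides $\cR$ over $\Z$.

Next we add up the exponents in~\eqref{eq:sombra}. Let $\Pi=d_0\cdots d_k$. By Lemma~\ref{lem:MV}, the exponent of $\|P_i\|_1$ is $(\Pi/d_i)h_{p-k}(\be)$, and that of $\|L_j\|_1$ is $\Pi\,h_{p-k-1}(\be)$. The coefficient of a monomial $\be^{\bm a}$ of degree $j$ in $h_j(\be,e_i)$ is $a_i+1$. This gives
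\[
\sum_{i=0}^kh_{p-k-1}(\be,e_i)=p\,h_{p-k-1}(\be),\qquad
h_{p-k}(\be,e_i)=h_{p-k}(\be)+e_i\,h_{p-k-1}(\be,e_i).
\]
So the sum of all the exponents is
\[
\sum_{i=0}^k\frac\Pi{d_i}\Big(h_{p-k}(\be)+(e_i+1)h_{p-k-1}(\be,e_i)\Big)=E_p(\bd)+E_{p-1}(\bd)\le2E_p(\bd).
\]

If all coefficients of $\bP$ have modulus one, then $\|P_i\|_1\le N$ and
\[
\|L_j\|_1=\sum_{i=0}^k\sum_{|\bm a|\le d_i}a_j=\sum_{i=0}^k\frac{d_i}{p+1}\binom{p+d_i}{p}\le dN .
\]
Thus $|\cR|\le(dN)^{2E_p(\bd)}$ on the unit torus. Claim~\ref{clm:mahler}(i) gives $M(\Delta)\le(dN)^{2E_p(\bd)}$, and Claim~\ref{clm:mahler}(ii) finishes the proof.
\end{proof}

\section{Constrained optimization and deformed discriminants}\label{sec:upper}

All our upper bounds follow from the next theorem. A \emph{minimizing sequence} is a sequence in $\scX$ along which the objective tends to $f^*$.

\begin{theorem}\label{thm:detailed}
Let $1\le d_0,\dots,d_s\le d$ and $N=\binom{n+d}{n}$. Let $g_i\in\Z[x_1,\dots,x_n]$ have size $(d_i,\tau)$, for $0\le i\le s$, and let $q\in\Z[x_1,\dots,x_n]$ have size $(d_0,\tau)$. Let $\scX$ be described by $g_1,\dots,g_s$, with $q>0$ on $\scX$. Let $r\ge0$ be such that $g_1,\dots,g_r$ vanish on $\scX$ and have independent gradients at each point of $\scX$.

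Assume that $f:=g_0/q$ has a finite infimum $f^*$ on $\scX$. Put $m=n-1$ if there is an unbounded minimizing sequence, and $m=n$ otherwise. Then there is an admissible pair $(p,\bd_I)$, with $p\le m$ and $[r]\subset I\subset[s]$, such that
\[
\deg f^*\le\delta_{p,0}(\bd_I)\qquad\text{and}\qquad\mm(f^*)\le E_p(\bd_I)(\tau+6\lg N),
\]
and such that $\deg f^*\le D_p(\bd_I)$ if $q=1$.
\end{theorem}

We keep this notation throughout the section.

\subsection{A minimizing sequence on integer hyperplanes}

\begin{lemma}\label{lem:sequence}
After a permutation of the variables, there are a cell $C\subset\scX$ and a minimizing sequence $(\y_\nu)$ in $C$ such that:
\begin{enumerate}[(i)]
\item the gradients of $g_1,\dots,g_r$ with respect to $x_1,\dots,x_m$ are independent at each $\y_\nu$;
\item if $m=n-1$, then the last coordinate $t_\nu$ of $\y_\nu$ is an integer, and $|t_\nu|\to\infty$.
\end{enumerate}
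\end{lemma}

\begin{proof}
As there are finitely many cells, every minimizing sequence has a subsequence in a single cell. This settles the case $m=n$. If $m=n-1$, then we pass to a subsequence and permute the variables, so that a minimizing sequence lies in a cell $C$ and has $|x_n|\to\infty$.

Let $V\supset C$ be the set of real zeros of $g_1,\dots,g_r$ at which their gradients are independent. It is a semi-algebraic manifold, so $x_n|_V$ has finitely many critical values by the semi-algebraic Sard theorem~\cite[Chapter~5]{BPR06}. For each $\nu\ge1$, the image of $\{\x\in C\mid f(\x)<f^*+1/\nu\}$ under $x_n$ is an unbounded semi-algebraic subset of $\R$, so it contains a half-line. On this half-line choose an integer $t_\nu$, with $|t_\nu|\ge\nu$, that is not a critical value. Let $\y_\nu$ be a preimage. The gradients of $g_1,\dots,g_r,x_n$ are independent at $\y_\nu$, which is~(i).
\end{proof}

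If $m=n$, we set $t_\nu:=\nu$. This only serves to treat both cases together.

After changing the signs of some of $g_1,\dots,g_s$, the cell $C$ is a connected component of
\[
S:=\{\x\in\R^n\mid g_i(\x)=0\text{ for }i\in Z,\quad g_i(\x)>0\text{ for }i\in[s]\setminus Z\},
\]
where $[r]\subset Z\subset[s]$. Let $U:=\{\x\mid\dist(\x,C)<\dist(\x,S\setminus C)\}$, with $U=\R^n$ if $S=C$. Since $C$ is open and closed in $S$, the open set $U$ satisfies
\begin{equation}\label{eq:U}
C\subset U\qquad\text{and}\qquad\overline U\cap S=C .
\end{equation}

\subsection{A deformation of the problem}

Let $t,\rho,\eps,z$ be new variables. If $m=n-1$, we substitute $x_n=t$ in $q,g_0,\dots,g_s$; if $m=n$, nothing depends on $t$. For $0\le i\le s$, let $u_i$ be the polynomial of degree $d_i$ in $x_1,\dots,x_m$ with indeterminate coefficients, and let $\bu$ be the vector of all these coefficients. Put
\[
\tilde g_i:=g_i+\eps^2u_i .
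\]

\begin{definition}
A \emph{pattern} $\omega$ consists of a set $J\subset[m]$, signs $\sigma_j\in\{\pm1\}$ for $j\in J$, a set $I$ with $[r]\subset I\subset[s]$, and levels $c_i\in\{0,\eps,-\eps,1/\rho\}$ for $i\in I$. With $p:=m-\#J$, it defines the tuple of polynomials in $p$ variables
\[
\bP_\omega:=\Big(\tilde g_0-zq,\ (\tilde g_i-c_i)_{i\in I}\Big)\Big|_{x_j=\sigma_j\rho\ (j\in J)} .
\]
The pattern is \emph{admissible} if $(p,\bd_I)$ is.
\end{definition}

For fixed values of $t$, $z$, $\rho\ne0$ and $\eps\ne0$, the map $\bu\mapsto\bP_\omega$ is an affine surjection onto $\cV_{p,\bd_I}$. We use this in two ways. First, for every admissible pattern, the Laurent polynomial
\[
R_\omega:=\Delta_{p,\bd_I}(\bP_\omega)\in\Z[t,\rho^{\pm1},\eps,\bu,z]
\]
is non-zero. Let $R\ne0$ be the product of these finitely many $R_\omega$.

Second, we can rule out the other patterns. Fix a real vector $\bu^*$, of the same length as $\bu$, whose coordinates are algebraically independent over the countable field $\Q(f^*)$.

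\begin{lemma}\label{lem:nonadm}
Let $t$, $\rho\ne0$ and $\eps\ne0$ be rational numbers, let $\bu=\bu^*$, and let $z\in\C$. If $\bP_\omega$ is singular for some pattern $\omega$, then $R(t,\rho,\eps,\bu^*,z)=0$.
\end{lemma}

\begin{proof}
It suffices to show that $\omega$ is admissible. If it is not, then the pairs $(\bu,z)$ for which $\bP_\omega$ is singular form an algebraic set of codimension at least two, defined over $\Q$. Its projection to the space of $\bu$ lies in a hypersurface defined over $\Q$, and so cannot contain $\bu^*$.
\end{proof}

\begin{proposition}\label{prp:roots}
For every $\nu$ and every sufficiently large integer $\rho$, there are positive numbers $\eps_\ell\to0$ and real numbers $z_\ell$, converging to a point of $[f^*,f(\y_\nu)]$, such that $R(t_\nu,\rho,\eps_\ell,\bu^*,z_\ell)=0$ for all $\ell$.
\end{proposition}

\begin{proof}
Set $\y=\y_\nu$, $t=t_\nu$ and $\bu=\bu^*$. If $m=n-1$, we work in the hyperplane $x_n=t_\nu$, which we identify with $\R^m$. Take $\rho$ so large that $|y_j|<\rho$ for $j\in[m]$, and $g_i(\y)>1/\rho$ for $i\in[s]\setminus Z$. For rational $\eps>0$, let $K_\eps$ be the compact set of points of $\overline U\cap[-\rho,\rho]^m$ that satisfy
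\begin{equation}\label{eq:Keps}
\tilde g_i=0\quad(i\in[r]),\qquad-\eps\le\tilde g_i\le\eps\quad(i\in Z\setminus[r]),\qquad\tilde g_i\ge1/\rho\quad(i\in[s]\setminus Z).
\end{equation}

By Lemma~\ref{lem:sequence}(i) and the implicit function theorem, with $\eps^2$ as the parameter, there is a point $\y^\eps=\y+\OO(\eps^2)$ at which $\tilde g_1,\dots,\tilde g_r$ vanish. For $i\in Z$ we have $\tilde g_i(\y^\eps)=\OO(\eps^2)$. Hence $\y^\eps\in K_\eps$ for small $\eps$.

As $\eps\to0$, every limit of points of the sets $K_\eps$ lies in $\overline U\cap S$, which is $C$ by~\eqref{eq:U}. The open set $U\cap\{q>0\}$ contains $C$. By compactness of the cube, it therefore contains $K_\eps$ for small $\eps$. For such $\eps$, the function $\tilde g_0/q$ has a minimum $z_\eps$ on $K_\eps$, at some point $\x^\eps$. Choose a sequence $\eps_\ell\to0$ along which $\x^\eps$ converges, say to $\x^0\in C$. Then $z_\ell:=z_{\eps_\ell}$ tends to $f(\x^0)\ge f^*$. Since $z_\eps\le\tilde g_0(\y^\eps)/q(\y^\eps)$, we also have $f(\x^0)\le f(\y)$.

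It remains to show that $z_\eps$ is a root of $R$. Let $\omega$ be the pattern that records which of the constraints $|x_j|\le\rho$ and~\eqref{eq:Keps} hold with equality at $\x^\eps$, and at which levels. The other constraints are strict at $\x^\eps$, and $\x^\eps\in U$. So, near $\x^\eps$, the set
\[
\{x_j=\sigma_j\rho\ \text{ for }j\in J,\quad\tilde g_i=c_i\ \text{ for }i\in I\}
\]
lies in $K_\eps$, and $\tilde g_0-z_\eps q\ge0$ on it. Put $z=z_\eps$, and view $\bP_\omega$ as a map $\R^p\to\R^{1+\#I}$. It vanishes at the point given by the free coordinates of $\x^\eps$, and near that point it takes no value $(-\gamma,0,\dots,0)$ with $\gamma>0$. So it is not a submersion there. Hence $\bP_\omega$ is singular, and Lemma~\ref{lem:nonadm} applies.
\end{proof}

\subsection{Bounding the infimum}\label{sec:bounding}

We pass to the limit with the following observation. Let $G=\sum_{j=a}^bG_j(\bv)w^j$, where the $G_j$ are continuous, and suppose that $G(w_\ell,\bv_\ell)=0$, with $w_\ell\ne0$ and $\bv_\ell\to\bv$. Dividing by $w_\ell^a$, respectively $w_\ell^b$, we see that
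\begin{equation}\label{eq:limit}
G_a(\bv)=0\ \text{ if }w_\ell\to0,\qquad\qquad G_b(\bv)=0\ \text{ if }|w_\ell|\to\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
For a non-zero $G\in\Z[t,\rho^{\pm1},\eps,\bu,z]$, let $G'$ be the coefficient of the lowest power of $\eps$ occurring in $G$. Let $G''$ be the coefficient of the highest power of $\rho$ in $G'$, and let $\ini(G)$ be the coefficient of the highest power of $t$ in $G''$. Then $\ini(G)$ is a non-zero element of $\Z[\bu,z]$, and $\ini$ is multiplicative.

We apply~\eqref{eq:limit} three times. By Proposition~\ref{prp:roots}, for each $\nu$ and each large integer $\rho$, there is $z_{\nu,\rho}\in[f^*,f(\y_\nu)]$ with
\[
R'(t_\nu,\rho,\bu^*,z_{\nu,\rho})=0 .
\]
For fixed $\nu$, let $\rho\to\infty$ along a subsequence on which $z_{\nu,\rho}$ converges, say to $\zeta_\nu\in[f^*,f(\y_\nu)]$. Then $R''(t_\nu,\bu^*,\zeta_\nu)=0$. Finally, $|t_\nu|\to\infty$ and $\zeta_\nu\to f^*$, so $\ini(R)(\bu^*,f^*)=0$. By multiplicativity, there is an admissible pattern $\omega$ with
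\[
\ini(R_\omega)(\bu^*,f^*)=0 .
\]
Let $(p,\bd_I)$ be its pair. Regard $\ini(R_\omega)$ as a polynomial in $\bu$, and let $Q\in\Z[z]$ be one of its non-zero coefficients. The coordinates of $\bu^*$ are algebraically independent over $\Q(f^*)$, so $Q(f^*)=0$.

By construction, $Q$ is the coefficient in $R_\omega$ of a single monomial in $t,\rho,\eps,\bu$. The variable $z$ occurs only in the first member of $\bP_\omega$, and linearly. So $\deg Q\le\delta_{p,0}(\bd_I)$, by Theorem~\ref{thm:benoist}(i). If $q=1$, then $z$ occurs only in the constant coefficient of that member, and $\deg Q\le D_p(\bd_I)$ by Lemma~\ref{lem:constant}.

Now let $(t,\rho,\eps,\bu,z)$ lie on the unit torus. Substituting numbers of modulus one for variables does not increase $\|\cdot\|_1$. We have $\|g_i\|_1\le N2^\tau$, $\|zq\|_1\le N2^\tau$, $\|\eps^2u_i\|_1\le N$ and $|c_i|\le1$. So each member of $\bP_\omega$ has norm at most $3N2^\tau$. Since $3d^2\le(d+1)^3\le N^3$, Proposition~\ref{prp:size} gives
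\[
|R_\omega|\le\big(3d^2N^32^\tau\big)^{E_p(\bd_I)}\le\big(N^62^\tau\big)^{E_p(\bd_I)} .
\]
By Cauchy's formula in $t,\rho,\eps,\bu$, the same bound holds for $|Q(z)|$ when $|z|=1$. The primitive minimal polynomial of $f^*$ divides $Q$ over $\Z$, so Claim~\ref{clm:mahler}(i) gives the bound on $\mm(f^*)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:mixed}, and of the upper bounds in Theorem~\ref{thm:rational}]
If $\scX$ is closed and $f^*$ is not attained, then every minimizing sequence is unbounded, so $m=n-1$. In all cases $m\le n$. Theorem~\ref{thm:mixed} is the case $g_0=F$, $q=1$ of Theorem~\ref{thm:detailed}. For the other statements take $r=0$ and all $d_i=d$. The number $\beta(m,d)$ is non-decreasing in $m$. So, for $p\le m$, Eq.~\eqref{eq:uniform} gives
\[
D_p\le\beta(m,d),\qquad E_p\le(m+1)\beta(m,d),\qquad\delta_{p,0}\le\beta(m+1,d)/d .
\]
The bounds on $|f^*|$ follow from~\eqref{eq:liouville}.
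\end{proof}

\section{The worst case}\label{sec:lower}

We first construct compact problems whose minimum has a whole discriminant as its minimal polynomial. Then we use one more variable to move the minimizer to infinity.

\subsection{Compact problems with an irreducible discriminant}

Fix $m\ge1$, $0\le k\le m$, and $\bd=(d_0,\dots,d_k)$ with $d_0\ge2$. Write $\cV=\cV_{m,\bd}$ and $\Delta=\Delta_{m,\bd}$. Let $\BB\subset\R^m$ be the closed unit ball, and fix $q\in\Z[x_1,\dots,x_m]$, of degree at most $d_0$, that is positive on $\BB$. For a real tuple $\bP\in\cV$, put
\[
K(\bP):=\{\x\in\BB\mid P_1(\x)\ge0,\dots,P_k(\x)\ge0\},\qquad\mu(\bP):=\min_{K(\bP)}P_0/q .
\]
We also consider the following polynomial in $z$ and the coefficients of $\bP$:
\[
\Phi(\bP,z):=\Delta(P_0-zq,P_1,\dots,P_k).
\]

\begin{lemma}\label{lem:cone}
There is a non-empty open cone $\cU$ of real tuples such that every $\bP\in\cU$ has the following properties.
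\begin{enumerate}[(i)]
\item $K(\bP)$ is non-empty. If $k\ge1$, then $K(\bP)\cap\{P_1>0\}$ is connected and dense in $K(\bP)$.
\item $\Phi(\bP,\mu(\bP))=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties are invariant under multiplication of $\bP$ by a positive number. So it suffices to prove them for all $\bP$ close to the tuple $\bP^\circ$ given by
\[
P_0^\circ=x_1+\dots+x_k+x_{k+1}^2+\dots+x_m^2,\qquad P_i^\circ=x_i\quad(i\in[k]).
\]
For such $\bP$, the map $\psi=(P_1,\dots,P_k,x_{k+1},\dots,x_m)$ is $\mathcal C^2$-close to the identity on $3\BB$. Hence it is injective there, and it has an inverse on $2\BB$ that is $\mathcal C^2$-close to the identity. The function $\|\psi^{-1}\|^2$ is then convex on $2\BB$. Its sublevel set $\psi(\BB)$ is therefore convex, and it has the origin in its interior. In the coordinates $\y=\psi(\x)$, the set $K(\bP)$ is $\psi(\BB)\cap\{y_1,\dots,y_k\ge0\}$. This proves~(i).

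The origin is the only minimizer for $\bP^\circ$. As $\bP\to\bP^\circ$, the point $\psi^{-1}(\bm0)\in K(\bP)$ tends to the origin, and so by compactness all minimizers for $\bP$ do as well. Near the origin, the derivatives of $P_0/q$ with respect to $y_1,\dots,y_k$ are close to $1/q(\bm0)>0$. Thus a minimizer lies in the interior of $\BB$ and satisfies $y_1=\dots=y_k=0$. At that point $P_0-\mu(\bP)q$ vanishes, and so do its derivatives with respect to $y_{k+1},\dots,y_m$. Hence the tuple $(P_0-\mu(\bP)q,P_1,\dots,P_k)$ is singular, which is~(ii).
\end{proof}

We use Hilbert's irreducibility theorem~\cite[Chapter~9]{Lang83} in the following form. If a polynomial of $\Q[\bv,z]$ is irreducible in $\Q(\bv)[z]$, then it stays irreducible over $\Q$, with the same degree in $z$, for a Zariski dense set of integer values of $\bv$. If $\bv$ is a single variable, then infinitely many of these values are positive.

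\begin{proposition}\label{prp:hilbert}
Assume that $\kappa:=\deg_z\Phi\ge1$, and let $\Omega\subset\cV$ be a non-empty Zariski open set. There are integer tuples $\bP\in\cU\cap\Omega$, of arbitrarily large bitsize $\tau$, with
\[
\deg\mu(\bP)=\kappa\qquad\text{and}\qquad\mm(\mu(\bP))\ge E_m(\bd)\,\tau-c .
\]
\end{proposition}

\begin{proof}
The substitution $P_0\mapsto P_0-zq$ is an automorphism of the polynomial ring in $z$ and the coefficients of $\bP$. So $\Phi$ is irreducible over $\C$. As $\kappa\ge1$, its coefficients with respect to $z$ have no common factor, and their common zero set $W\subset\cV$ has codimension at least two.

By Hilbert's theorem, there is an integer tuple $\bB\in\Omega$ such that $\Phi(\bB,z)$ is irreducible over $\Q$ of degree $\kappa$. In particular, $\bB\notin W$. The cone $\C\cdot(W-\bB)$ has dimension less than $\dim\cV$. Hence the open cone $\cU$ contains an integer tuple $\bA$ that lies outside this cone and has $\Delta(\bA)\ne0$. The line $\bB+\C\bA$ then misses $W$. Put
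\[
\phi(t,z):=\Phi(\bB+t\bA,z)\in\Z[t,z].
\]

The coefficients of $\phi$ with respect to $z$ have no common complex root. So they generate an ideal of $\Z[t]$ that contains a positive integer $c_0$. For every integer $t$, the content of $\phi(t,\cdot)$ divides $c_0$. Moreover, $\phi$ is irreducible in $\Q(t)[z]$. Otherwise, by Gauss's lemma, it would split in $\Q[t,z]$ into two factors of degree less than $\kappa$ in $z$, and setting $t=0$ would contradict the choice of $\bB$.

By Hilbert's theorem again, $\phi(t,\cdot)$ is irreducible over $\Q$ of degree $\kappa$ for infinitely many positive integers $t$. When such a $t$ is large, $\bP=\bB+t\bA$ lies in $\cU\cap\Omega$ and has bitsize $\tau=\lg t+\OO(1)$. By Lemma~\ref{lem:cone}(ii), the minimal polynomial of $\mu(\bP)$ is the primitive part of $\phi(t,\cdot)$. The Mahler measure of a univariate polynomial is at least the modulus of its constant term, so
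\[
2^{\mm(\mu(\bP))}\ge\frac{|\phi(t,0)|}{c_0}=\frac{|\Delta(\bB+t\bA)|}{c_0}=\frac{|\Delta(\bA)|+o(1)}{c_0}\;t^{E_m(\bd)} .\qedhere
\]
\end{proof}

\subsection{Problems with an unattained infimum}\label{sec:examples}

For $m\ge1$ and $d\ge2$, the ratio of the terms with indices $k+1$ and $k$ in~\eqref{eq:beta} is $\frac{(m-k)d}{(k+1)(d-1)}$. So every index $k$ at which the maximum is reached satisfies
\begin{equation}\label{eq:mode}
k\ge1\qquad\text{and}\qquad\frac{m-k}{k+1}\le\frac{d-1}{d}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We take $q=1$, so that $\kappa=D_m(\bd)$ by Lemma~\ref{lem:constant}.

(i) Let $m=n-1$, let $k$ reach the maximum in~\eqref{eq:beta}, and let $\bd=(d,d-1,d,\dots,d)$, with $k+1$ entries. By Bertini's theorem, there is a non-empty Zariski open set $\Omega$ of tuples for which every subfamily of $P_2,\dots,P_k,1-\sum_{j\le m}x_j^2$ has a Jacobian matrix of full rank at its complex zeros. Take $\bP$ from Proposition~\ref{prp:hilbert}. Put $F=P_0$ and
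\[
\scX:=\big\{(\x,x_n)\in\R^m\times\R\ \big|\ x_nP_1(\x)=1,\ \ x_n\ge0,\ \ P_2(\x),\dots,P_k(\x)\ge0,\ \ 1-\|\x\|^2\ge0\big\}.
\]
All these polynomials have size $(d,\tau)$. The set $\scX$ is the graph of $1/P_1$ over $K(\bP)\cap\{P_1>0\}$. By Lemma~\ref{lem:cone}(i), it is connected and $f^*=\mu(\bP)$. The proof of that lemma shows that $P_1$ vanishes at every minimizer on $K(\bP)$, so $f^*$ is not attained on $\scX$. The polynomials $x_n$ and $x_nP_1-1$ have no common zero. Each of them has a non-zero derivative in $x_n$ at its zeros, while the other constraints do not involve $x_n$. So $\scX$ is complete.

It remains to estimate $D_m(\bd)$ and $E_m(\bd)$. Let $\bm a=(a_0,\dots,a_k)$ run over the $\binom mk$ vectors of $\N^{k+1}$ with sum $m-k$. By~\eqref{eq:DE}, with the convention $0^0=1$,
\[
D_m(\bd)=\Big(1-\frac1d\Big)\,d^k(d-1)^{m-k}\sum_{\bm a}\Big(1-\frac1{d-1}\Big)^{a_1}.
\]
By Bernoulli's inequality, each summand is at least $1-a_1/(d-1)$. By symmetry, the mean of $a_1$ is $(m-k)/(k+1)$. So~\eqref{eq:mode} shows that the sum is at least $\binom mk(1-1/d)$. Therefore $D_m(\bd)\ge(1-1/d)^2\beta(m,d)$. Since $d_i\le d_0$ for all $i$, Eq.~\eqref{eq:weights} gives $E_m(\bd)\ge nD_m(\bd)$.

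(ii) We adapt the usual chain of powers; compare~\cite[Example~13]{JPT13}. For a positive integer $\tau$, let $L=2^\tau x_1-1$ or $L=x_1-2^\tau$. Put $F=x_{n-1}^d$ and
\[
\scX:=\{x_nL=1,\quad x_n\ge0,\quad x_{j+1}=x_j^d\ \text{ for }j\in[n-2]\}.
\]
This curve is parametrized by $x_1>2^{-\tau}$, respectively $x_1>2^\tau$, and $F=x_1^{d^{n-1}}$ on it. So the infimum is as stated and is not attained. The gradients of the polynomials $x_{j+1}-x_j^d$ are independent everywhere, and completeness follows as in~(i).

(iii) Let $m=n$, let $k$ reach the maximum in~\eqref{eq:beta}, and let $\bd=(d,\dots,d)$. Take $\bP$ from Proposition~\ref{prp:hilbert}, put $F=P_0$ and $\scX=K(\bP)$, and use~\eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rational}]
Let $m=n-1$, $0\le k\le m$, and $\bd=(d,\dots,d)$. The polynomials of degree at most $d$ that are positive on $\BB$ form an open cone. So we can choose $q$ among them, with integer coefficients, such that $\Delta(q,P_1,\dots,P_k)$ is not identically zero in $P_1,\dots,P_k$. Up to sign, this is the coefficient of $z^{\delta_{m,0}(\bd)}$ in $\Phi$. Hence $\kappa=\delta_{m,0}(\bd)$.

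Take $\bP$ from Proposition~\ref{prp:hilbert}, with $\tau$ larger than the bitsize of $q$. In the $n$ variables $x_0,\dots,x_m$, consider
\[
\scX:=\big\{x_0\ge1,\ \ x_0^2-\|\x\|^2\ge0,\ \ P_1^h,\dots,P_k^h\ge0\big\},\qquad f:=\frac{P_0^h+1}{q^h},
\]
where $q$ is also homogenized to degree $d$. The points of the closed set $\scX$ are the points $(x_0,x_0\y)$ with $x_0\ge1$ and $\y\in K(\bP)$. At such a point, $q^h>0$ and
\[
f=\frac{P_0(\y)}{q(\y)}+\frac1{x_0^d\,q(\y)} .
\]
So $f^*=\mu(\bP)$, and it is not attained. By~\eqref{eq:uniform},
\[
\deg f^*=\frac1d\binom n{k+1}d^{k+1}(d-1)^{n-k-1},\qquad
\mm(f^*)\ge n\binom{n-1}kd^k(d-1)^{n-1-k}\,\tau-c .
\]
By~\eqref{eq:mode}, the maximum that defines $\beta(n,d)$ is reached at a positive index. So one choice of $k$ gives $\deg f^*=\beta(n,d)/d$. Choosing instead $k$ to reach the maximum in $\beta(n-1,d)$, and enlarging $c$, gives $\mm(f^*)\ge\eta-c$.
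\end{proof}

\appendix

\section{Auxiliary results and bounds}

\subsection{The Mahler measure}

The following facts are classical; the argument goes back to Mahler~\cite{Mah62}.

\begin{claim}\label{clm:mahler}
\begin{enumerate}[(i)]
\item If $G$ and $H$ are non-zero integer polynomials and $G$ divides $H$ over $\Z$, then $M(G)$ is at most the maximum of $|H|$ on the unit torus.
\item If $G$ is homogeneous of degree $\delta_i$ in the group of variables $\bv_i$, for $0\le i\le k$, then
$|G(\bv_0,\dots,\bv_k)|\le M(G)\prod_i\|\bv_i\|_1^{\delta_i}$.
\end{enumerate}
\end{claim}

\begin{proof}
By the formulas of Jensen and Vieta, the $j$-th coefficient of a univariate polynomial $G$ of degree at most $\delta$ has modulus at most $\binom\delta jM(G)$. If $G=\sum_{j\le\delta}G_jw^j$ involves further variables, then we take logarithms and average over them, and get $M(G_j)\le\binom\delta jM(G)$.

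Taking leading coefficients repeatedly shows that a non-zero integer polynomial has Mahler measure at least one. As $M$ is multiplicative, $M(G)\le M(H)$ in~(i), and $M(H)$ is at most the maximum of $|H|$ on the unit torus.

In~(ii), we apply the inequality to one variable after the other, using at each step the degree that remains in its group. The coefficient of $\bv_0^{\bm a_0}\cdots\bv_k^{\bm a_k}$ then has modulus at most $M(G)\prod_i\binom{\delta_i}{\bm a_i}$, where $\binom{\delta_i}{\bm a_i}$ is a multinomial coefficient. The multinomial theorem gives the claim.
\end{proof}

\subsection{Mixed volumes of the Lagrange system}

\begin{lemma}\label{lem:MV}
Let $\Theta$ be the standard simplex of $\R^p\times\{\bm0\}\subset\R^{p+k}$, and let $\Gamma$ be the convex hull of the set $B$ in the proof of Proposition~\ref{prp:size}. For $0\le j\le p$, the mixed volume of $j$ copies of $\Theta$ and $p+k-j$ copies of $\Gamma$ is $h_{p-j}(\be)$.
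\end{lemma}

\begin{proof}
For $t\ge0$, the polytope $t\Theta+\Gamma$ projects onto the standard simplex of $\R^k$. Put $w_0=1-w_1-\dots-w_k$. The fiber over $(w_1,\dots,w_k)$ is a copy of $(t+\sum_iw_ie_i)\Theta$. Dirichlet's integral over the simplex,
\[
\int w_0^{a_0}\cdots w_k^{a_k}\,d\bm w=\frac{a_0!\cdots a_k!}{(a_0+\dots+a_k+k)!},
\]
gives $\int(\sum_iw_ie_i)^\ell\,d\bm w=\frac{\ell!}{(\ell+k)!}h_\ell(\be)$. Hence
\[
\vol(t\Theta+\Gamma)=\frac1{p!}\int\Big(t+\sum_{i=0}^kw_ie_i\Big)^pd\bm w=\sum_{j=0}^p\frac{t^j}{j!\,(p+k-j)!}\,h_{p-j}(\be).
\]
In our normalization, the coefficient of $t^j/(j!\,(p+k-j)!)$ in $\vol(t\Theta+\Gamma)$ is the mixed volume in the statement.
\end{proof}

Since the convex hull of $A_i$ is $d_i\Theta$, the cases $j=k$ and $j=k+1$ give, by multilinearity, the exponents used in the proof of Proposition~\ref{prp:size}.

\end{document}
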